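\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Ker}{\mathrm{Ker}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\done}{\hfill$\square$\medskip}

\title{The optimal number of measurements for the generalized error function and other concave penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine up to absolute constants how many noiseless linear measurements are needed for the global minimization of a separable concave penalty to recover all $k$-sparse vectors in $\mathbb{R}^N$, $k\geq 2$, whose nonzero entries have magnitude at least $\mu\geq 0$. The answer is $k$ times the supremum, over $t\geq\mu$, of the ratio of the penalty at $t$ to its logarithmic average on $[kt/(eN),t]$. The lower bound holds for every real matrix, and Gaussian matrices attain it. For the generalized error function with shape $p\geq1$ and scale $\sigma$, the optimal order is $k+k\log(eN/k)/\log(e+\mu/\sigma)$. No shape improves on this order, and for small $p$ there is a transition at $p(\mu/\sigma)^p=1$ with a window of width $\sqrt p$. The smallest worst-case error below the $\ell_1$ threshold and the number of measurements needed for local optimality are studied as well.
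\end{abstract}

\section{Introduction}
Measurements are the scarce resource in compressed sensing, so recovery methods are compared first by how many of them they need. Let $\bx\in\mathbb{R}^N$ be $k$-sparse, let $A\in\mathbb{R}^{m\times N}$, and write
\begin{align*}
L=\log(eN/k).
\end{align*}
With a suitable $A$, the $\ell_0$-minimization recovers every such $\bx$ from $A\bx$ when $m=2k$. For $k\geq2$, the $\ell_1$-minimization needs $m$ of order $kL$ \cite{fr}.

Many nonconvex methods have been designed to close this gap. The separable ones take the form
\begin{align}
\min_{\bz\in\mathbb{R}^N} J_\Phi(\bz)=\sum_{j=1}^N\Phi(|z_j|)\quad\text{subject to}\quad A\bz=A\bx, \label{problem}
\end{align}
with $\Phi$ concave. Examples are $\ell_r$ ($0<r<1$), Capped-L1, transformed $\ell_1$ (TL1), the minimax concave penalty (MCP), the smoothly clipped absolute deviation (SCAD), the exponential-type penalty (ETP) \cite{malek} and the error function (ERF) \cite{guo}. Zhou \cite{zhou} placed the last two in a family based on the generalized error function (GERF),
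\begin{align}
\Phi_{p,\sigma}(t)=\int_0^t e^{-(s/\sigma)^p}\,ds, \label{gerf}
\end{align}
which has a shape parameter $p>0$ and a scale parameter $\sigma>0$.

The experiments in \cite{zhou} show a clear advantage over $\ell_1$-minimization, which depends on both parameters. The available theory does not measure this advantage. Theorem 3 of \cite{zhou} states that the solution of (\ref{problem}) tends to $\bx$ as $\sigma\to0$ under a spherical section condition. By H\"older's inequality, that condition implies the $\ell_1$ null space property, so it already requires of order $kL$ measurements. Moreover, $\Phi_{p,\sigma}$ is almost linear near zero, so an advantage can only be expected for signals whose nonzero entries are not too small.

We therefore ask for the least number $m^*$ of measurements, over all matrices, with which (\ref{problem}) recovers every $k$-sparse signal whose nonzero entries have magnitude at least $\mu$. This number limits every uniform guarantee that can be proved for the method. Since the GERF family is not homogeneous and its behavior changes considerably as $p\to0$, we answer the question for all concave penalties at once. For $2\leq k\leq N$ we prove that
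\begin{align}
m^*\asymp k\,\sup_{t\geq\mu,\ t>0}\frac{\Phi(t)}{\frac1L\int_0^L\Phi(te^{-u})\,du}, \label{law}
\end{align}
with absolute constants. Table \ref{table:1} lists some consequences.

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{||c|c|c||}
\hline
Method & Range & Order of $m^*$\\
\hline\hline
$\ell_r$ (known \cite{cs,fpru}) & $0<r\leq1$ & $k+r\,kL$\\
\hline
Capped-L1, TL1, MCP, SCAD & all $R$ & $k+kL/\log(e+R)$\\
\hline
GERF with $p\geq1$ (including ETP, ERF) & all $R$ & $k+kL/\log(e+R)$\\
\hline
 & $\kappa\leq1-\sqrt p$ & $k+(1-\kappa)\,kL$\\
GERF with $p<1$ & $|\kappa-1|\leq\sqrt p$ & $k+\sqrt p\,kL$\\
 & $\kappa\geq1+\sqrt p$ & $k+p\,kL/\log\kappa$\\
\hline
$1/\max\{2,\log(1/t)\}$ & $\mu=0$ & $kL/\log(1+L)$\\
\hline
\end{tabular}
\caption{The optimal number of measurements for $2\leq k\leq N$, up to absolute constants. Here $\sigma$ is the scale of the penalty, $R=\mu/\sigma$ and $\kappa=pR^p$.}
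\label{table:1}
\end{table}

\subsection{Contribution}
Our results concern uniform recovery from real noiseless measurements with $k\geq2$. They describe the minimizers of (\ref{problem}), and we make no claim about algorithms for finding them. The contributions are as follows.
\begin{enumerate}[(i)]
\item We prove the lower bound in (\ref{law}) for every matrix (Theorem \ref{thm:lower}). It rests on the fact that, for $k\leq m\leq kL/48$, the measurements of some sparse sign vector are reproduced by a vector with geometrically decaying entries.
\item We prove the matching upper bound for Gaussian matrices, on a single event that serves all concave penalties and all $\mu$ (Theorem \ref{thm:upper}). Thus, for any concave penalty, designing the matrix saves at most a constant factor.
\item We evaluate (\ref{law}) for the GERF, uniformly in the shape and the scale (Theorem \ref{thm:gerf}).
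\item For a fixed shape and $Ck\leq m\leq ckL$, we show that the smallest worst-case $\ell_2$ error of the GERF over all $k$-sparse signals is $\sigma\sqrt k\,e^{\Theta(kL/m)}$ (Theorem \ref{thm:error}). We also show that making all admissible signals strict local minimizers takes of order $k+kL/(1+(\mu/\sigma)^p)$ measurements (Theorem \ref{thm:local}).
\end{enumerate}

\subsection{Related Work}
The closest earlier results are for the $\ell_r$ penalties. Chartrand and Staneva \cite{cs} showed that $O(k+rkL)$ Gaussian measurements suffice. Foucart, Pajor, Rauhut and Ullrich \cite{fpru} proved the matching lower bound for every matrix by packing translates of the image of the $\ell_r$ ball. Related volume arguments appear in \cite{ln,dipw}.

For general concave penalties, Gribonval and Nielsen \cite{gn} showed that the null space property is never more demanding than that of $\ell_1$, and Tran and Webster \cite{tw} treated nonseparable penalties. For penalties that are asymptotically linear at zero, a scaling argument shows that the null space constant equals that of $\ell_1$, see \cite{cg}. The case $\mu=0$ of our GERF result follows from this. Mukhopadhyay \cite{muk} gave restricted isometry conditions for penalties with monotone elasticity. Woodworth and Chartrand \cite{wc} proved that suitably tuned shrinkage penalties recover a given signal from $2k$ generic measurements, with a tuning that depends on all basic solutions of the system. Typical-case thresholds for particular penalties and random matrices have been computed by methods of statistical physics \cite{so,mro}. Relative to these works, the differences are the following.
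\begin{itemize}
\item To our knowledge, matching bounds for an arbitrary concave penalty were not known, and neither was the optimal dependence on $\mu/\sigma$ for the GERF or its special cases.
\item We keep the packing scheme of \cite{fpru}, but we do not pack sublevel sets of the penalty, which in general are not dilates of one another. We pack a set of geometrically decaying vectors, which does not depend on the penalty.
\item Our upper bound uses the standard block decomposition of \cite{crt} and, as in \cite{fl}, only the ratio of the restricted singular values. We apply it at all orders between $k$ and $m/4$ simultaneously, and this produces the integral in (\ref{law}).
\end{itemize}

\subsection{Terminologies and Outline}
Vectors are written in bold, $[N]=\{1,\dots,N\}$, and $\mathbf{1}_I$ is the indicator vector of $I\subset[N]$. The restriction of $\bv$ to $S$ is $\bv_S$. We write $v_1^*\geq\dots\geq v_N^*$ for the ordered magnitudes of the entries of $\bv$, and $\tau_j(\bv)=\sum_{i>j}v_i^*$ for the $\ell_1$ norm of its tail. We use the standard inequality
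\begin{align}
(\bu+\bv)^*_{i+j-1}\leq u_i^*+v_j^*. \label{rearr}
\end{align}
Logarithms are natural, $a_+=\max\{a,0\}$ and $\log_+a=\log\max\{a,1\}$. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants. Throughout, $2\leq k\leq N$ and $L=\log(eN/k)\geq1$.

Section 2 formulates the problem. Section 3 proves (\ref{law}). Section 4 applies it to the parameters of the GERF, and Section 5 concludes.

\section{Problem Formulation}
Let $\mathcal{C}$ be the class of concave functions $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ that are not identically zero. A jump at the origin is allowed, so $\mathcal{C}$ contains the $\ell_0$ penalty. For $\mu\geq0$, let $\Sigma_k(\mu)$ be the set of vectors in $\mathbb{R}^N$ with at most $k$ nonzero entries, each of magnitude at least $\mu$.

\begin{definition}
A matrix $A$ recovers $\Sigma_k(\mu)$ with the penalty $\Phi$ if every $\bx\in\Sigma_k(\mu)$ is the unique solution of (\ref{problem}). The least number of rows of such a matrix is denoted by $m^*(\Phi,\mu)$.
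\end{definition}

\subsection{Properties of the Penalty}
Every $\Phi\in\mathcal{C}$ has the following elementary properties.
\begin{itemize}
\item It is nondecreasing, and it is positive on $(0,\infty)$.
\item $\Phi(at)\geq a\Phi(t)$ for $a\in[0,1]$. Equivalently, $\Phi(t)/t$ is nonincreasing.
\item $J_\Phi(\bu+\bv)\leq J_\Phi(\bu)+J_\Phi(\bv)$, with equality for disjoint supports.
\item By Jensen's inequality, every $s$-sparse $\bz$ satisfies
\begin{align}
J_\Phi(\bz)\leq s\,\Phi(\nm{\bz}_1/s)\leq s\,\Phi(\nm{\bz}_2/\sqrt s). \label{jensen}
\end{align}
\end{itemize}

\subsection{Logarithmic Average}
\begin{definition}
For $\Phi\in\mathcal{C}$, $t>0$ and $\mu\geq0$, let
\begin{align*}
\bPhi(t)=\frac1L\int_0^L\Phi(te^{-u})\,du,\qquad M(\Phi,\mu)=\sup_{t\geq\mu,\ t>0}\frac{\Phi(t)}{\bPhi(t)}.
\end{align*}
\end{definition}

Since $e^{-u}\Phi(t)\leq\Phi(te^{-u})\leq\Phi(t)$ and $L\geq1$, we have
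\begin{align}
1\leq M(\Phi,\mu)\leq 2L. \label{range}
\end{align}
For the usual penalties the supremum is attained at $t=\mu$, and it can be estimated by a quantity that does not involve $L$.

\begin{proposition}\label{prop:width}
Let $\Phi\in\mathcal{C}$ be such that $y\mapsto\log\Phi(e^y)$ is concave. For $\mu>0$, put
\begin{align*}
W=\frac{1}{\Phi(\mu)}\int_0^\infty\Phi(\mu e^{-u})\,du\in[1,\infty].
\end{align*}
Then $M(\Phi,\mu)=\Phi(\mu)/\bPhi(\mu)$, and $\max\{1,L/W\}\leq M(\Phi,\mu)\leq2\max\{1,L/W\}$.
\end{proposition}

\noindent{\bf Proof.} By the assumed concavity, $\Phi(te^{-u})/\Phi(t)$ is nondecreasing in $t$ for each $u\geq0$. Hence $M(\Phi,\mu)=\Phi(\mu)/\bPhi(\mu)=L/\int_0^Lf$, where $f(u)=\Phi(\mu e^{-u})/\Phi(\mu)$. Clearly $\int_0^Lf\leq\min\{L,W\}$. If $f(L)\geq1/2$, then $\int_0^Lf\geq L/2$. Otherwise, since $\log f$ is concave and vanishes at zero, we have $f(u+L)\leq f(u)f(L)\leq f(u)/2$. Summing over consecutive intervals of length $L$ gives $W\leq2\int_0^Lf$. \done

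For example, $W=1/r$ for $\Phi(t)=t^r$, and $W=1+\log_+(\mu/\sigma)$ for $\Phi(t)=\min\{t,\sigma\}$.

\section{Recovery Analysis}
In this section, we prove the two halves of (\ref{law}), beginning with the lower bound.

\subsection{Null Space of an Arbitrary Matrix}
\begin{lemma}\label{lem:rank}
If every $\bx\in\Sigma_k(\mu)$ is a strict local minimizer of (\ref{problem}), then $m\geq k$.
\end{lemma}

\noindent{\bf Proof.} If $m<k$, there is a nonzero $\bv\in\Ker(A)$ supported in $[k]$. Take $\bx=(\mu+1)\mathbf{1}_{[k]}$. For small $\varepsilon>0$, concavity gives $J_\Phi(\bx+\varepsilon\bv)+J_\Phi(\bx-\varepsilon\bv)\leq2J_\Phi(\bx)$. So $\bx$ is not a strict local minimizer. \done

The next lemma is the main step. It uses the following fact \cite[Lemma 2.3]{fpru}: for integers $1\leq n<N$, there is a family of at least $(N/(4n))^{n/2}$ subsets of $[N]$ of size $n$, any two of which share fewer than $n/2$ elements.

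\begin{lemma}\label{lem:decay}
Suppose $k\leq m\leq kL/48$. For every $A\in\mathbb{R}^{m\times N}$, there are $\bx\in\{0,\pm1\}^N$ with $k/3\leq\nm{\bx}_0\leq k$ and $\bw\in\mathbb{R}^N$ such that $A\bw=A\bx$ and
\begin{align}
w_j^*\leq2\exp\left(-\frac{(k+j)L}{48m}\right)\quad\text{for all } j\in[N]. \label{decay}
\end{align}
\end{lemma}

\noindent{\bf Proof.} The assumption forces $L\geq48$. Let $n=\lfloor k/2\rfloor\geq k/3$, and let $\mathcal{U}$ be a family of $n$-sets as above. Since $N/(4n)\geq e^{L-1}/2\geq e^{L/2}$, we have $|\mathcal{U}|\geq e^{nL/4}$. Put $\theta=L/(16m)$ and
\begin{align*}
B=\{\bz\in\mathbb{R}^N:\ z_j^*\leq e^{-\theta j}\text{ for all }j\in[N]\}.
\end{align*}
This set is compact and contains a neighborhood of the origin. It is useful because shifting the index $j$ has the same effect as a dilation. Specifically, we claim that
\begin{align}
\mathbf{1}_I+e^{-\theta n}B\subset2e^{\theta n}B\quad\text{for every }I\in\mathcal{U}. \label{inclusion}
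\end{align}
Let $\bu=\mathbf{1}_I+e^{-\theta n}\bz$ with $\bz\in B$. For $j\leq n$ we have $u_j^*\leq2\leq2e^{\theta n}e^{-\theta j}$. For $j>n$, (\ref{rearr}) gives $u_j^*\leq e^{-\theta n}z^*_{j-n}\leq e^{-\theta j}$. This proves (\ref{inclusion}).

Let $d\leq m$ be the rank of $A$. The case $d=0$ is trivial, so let $d\geq1$. In the range of $A$, the set $AB$ has a $d$-dimensional volume $V\in(0,\infty)$. Each set $A(\mathbf{1}_I+e^{-\theta n}B)$ has volume $e^{-\theta nd}V$, and by (\ref{inclusion}) they all lie in a set of volume $(2e^{\theta n})^dV$. Since $m\leq nL/16$,
\begin{align*}
(2e^{2\theta n})^d\leq2^me^{nL/8}<e^{nL/4}\leq|\mathcal{U}|.
\end{align*}
So two of these sets meet. That is, there are distinct $I,I'\in\mathcal{U}$ and $\bz,\bz'\in B$ such that
\begin{align*}
\bx=\mathbf{1}_I-\mathbf{1}_{I'}\quad\text{and}\quad\bw=e^{-\theta n}(\bz'-\bz)
\end{align*}
satisfy $A\bx=A\bw$. The vector $\bx$ has between $n$ and $2n$ nonzero entries. Finally, (\ref{rearr}) with both indices equal to $\lceil j/2\rceil$ gives $w_j^*\leq2e^{-\theta n-\theta j/2}\leq2e^{-\theta(k+j)/3}$, which is (\ref{decay}). \done

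\begin{lemma}\label{lem:competitor}
In the setting of Lemma \ref{lem:decay}, there is $\bz\in\mathbb{R}^N$ with $A\bz=A\bx$ such that
\begin{align*}
J_\Phi(t\bz)\leq49\,m\,\bPhi(t)\quad\text{for all }\Phi\in\mathcal{C}\text{ and all }t>0.
\end{align*}
\end{lemma}

\noindent{\bf Proof.} Since $kL\geq48m$, (\ref{decay}) implies $w_j^*\leq e^{-jL/(48m)}$. Write $\bw=\bw'+\bw''$, where $\bw'$ keeps the $\min\{48m,N\}$ largest entries. The function $u\mapsto\Phi(te^{-u})$ is nonincreasing, so
\begin{align*}
J_\Phi(t\bw')\leq\sum_{j=1}^{48m}\Phi\big(te^{-jL/(48m)}\big)\leq\frac{48m}{L}\int_0^L\Phi(te^{-u})\,du=48\,m\,\bPhi(t).
\end{align*}
Similarly, $\nm{\bw''}_1\leq(48m/L)e^{-L}\leq me^{-L}$. Let $\bu$ be a basic optimal solution of the linear program that minimizes $\nm{\bu}_1$ subject to $A\bu=A\bw''$. It is $m$-sparse and $\nm{\bu}_1\leq me^{-L}$. By (\ref{jensen}), $J_\Phi(t\bu)\leq m\Phi(te^{-L})\leq m\bPhi(t)$. The vector $\bz=\bw'+\bu$ has the required property by subadditivity. \done

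These lemmas give the lower bound.

\begin{theorem}\label{thm:lower}
Let $2\leq k\leq N$, $\Phi\in\mathcal{C}$ and $\mu\geq0$. If $A\in\mathbb{R}^{m\times N}$ recovers $\Sigma_k(\mu)$ with the penalty $\Phi$, then
\begin{align*}
m\geq\frac{k\,M(\Phi,\mu)}{147}.
\end{align*}
\end{theorem}

\noindent{\bf Proof.} By Lemma \ref{lem:rank}, $m\geq k$. If $m>kL/48$, the claim follows from (\ref{range}). Otherwise take $\bx$ and $\bz$ from Lemmas \ref{lem:decay} and \ref{lem:competitor}. For every positive $t\geq\mu$, the signal $t\bx$ belongs to $\Sigma_k(\mu)$ and $t\bz$ is feasible for it. Hence
\begin{align*}
\frac k3\,\Phi(t)\leq J_\Phi(t\bx)\leq J_\Phi(t\bz)\leq49\,m\,\bPhi(t),
\end{align*}
and we take the supremum over $t$. \done

\noindent{\bf Remark.} The assumption $k\geq2$ cannot be dropped. Let the columns of $A$ be pairwise nonparallel unit vectors in $\mathbb{R}^2$, and let $\bx$ be $1$-sparse. Every feasible $\bz\neq\bx$ has $\nm{\bz}_1>\nm{\bx}_1$. So $J_\Phi(\bz)\geq\Phi(\nm{\bz}_1)>J_\Phi(\bx)$ for every strictly increasing $\Phi\in\mathcal{C}$, and two measurements suffice.

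\subsection{Graded Spherical Section Property}
We now show that, for a good matrix, the tails of null space vectors cannot decay much faster than in Lemma \ref{lem:decay}.

\begin{definition}
A matrix $A\in\mathbb{R}^{m\times N}$ has the graded spherical section property of order $k$ if
\begin{align}
\tau_j(\bv)\geq e^{-10-6jL/m}\sqrt j\,\nm{\bv}_2 \label{graded}
\end{align}
for all $\bv\in\Ker(A)$ and all integers $j$ with $k\leq j\leq m/4$.
\end{definition}

\noindent{\bf Remark.} When $m\geq4kL$, the choice $j=\lfloor m/(4L)\rfloor$ shows that $\nm{\bv}_1^2/\nm{\bv}_2^2$ is at least of order $m/L$ on the null space. This is the ordinary spherical section property used in \cite{malek,zhou}. Below the $\ell_1$ threshold, it is the larger values of $j$ that matter.

\begin{lemma}\label{lem:gauss}
If $A\in\mathbb{R}^{m\times N}$ has independent standard Gaussian entries, then it has the graded spherical section property of order $k$ with probability at least $1-e^{-m/2}$.
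\end{lemma}

\noindent{\bf Proof.} We may assume $m<N$, since otherwise the null space is almost surely trivial. Fix $j$ with $k\leq j\leq m/4$, and put
\begin{align*}
y=jL/m,\qquad\beta=4e^y\sqrt m,\qquad\varepsilon=e^{-9-6y}.
\end{align*}
The number of sets $T\subset[N]$ of size $2j$ is at most $(eN/(2j))^{2j}\leq e^{2ym}$. For each of them, the operator norm of the submatrix $A_T$ exceeds $\sqrt m+\sqrt{2j}+s$ with probability at most $e^{-s^2/2}$ \cite[Theorem 9.26]{fr}. For $s=\sqrt{(2+4y)m}$, this threshold is at most $\beta$. So, except with probability $e^{-m}$, we have $\nm{A\bu}_2\leq\beta\nm{\bu}_2$ for all $2j$-sparse $\bu$.

For each $T$, take an $\varepsilon$-net of the unit sphere of $\mathbb{R}^T$ with at most $(3/\varepsilon)^{2j}\leq(3/\varepsilon)^{m/2}$ points. For a fixed unit vector $\bu$, the Chernoff bound for a $\chi^2$ variable gives $\mathbb{P}(\nm{A\bu}_2\leq\rho\sqrt m)\leq(\sqrt e\,\rho)^m$. Hence the probability that some net point has $\nm{A\bu}_2\leq2\varepsilon\beta$ is at most
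\begin{align*}
\Big(e^{2y}\sqrt{3/\varepsilon}\cdot8\sqrt e\,\varepsilon e^y\Big)^m=\big(8\sqrt3\,e^{-4}\big)^m\leq e^{-m}.
\end{align*}
Outside these two events, approximation by a net point gives
\begin{align}
\varepsilon\beta\nm{\bu}_2\leq\nm{A\bu}_2\leq\beta\nm{\bu}_2\quad\text{for all $2j$-sparse }\bu. \label{singular}
\end{align}
So (\ref{singular}) holds for all admissible $j$ except with probability $(m/2)e^{-m}\leq e^{-m/2}$.

Now let $\bv\in\Ker(A)$. Split $[N]$ into blocks $T_1,T_2,\dots$ of size $j$, the last possibly smaller, in order of decreasing magnitude of the entries. Then
\begin{align*}
\sum_{i\geq3}\nm{\bv_{T_i}}_2\leq\sum_{i\geq2}\frac{\nm{\bv_{T_i}}_1}{\sqrt j}=\frac{\tau_j(\bv)}{\sqrt j}.
\end{align*}
Since $A\bv_{T_1\cup T_2}=-\sum_{i\geq3}A\bv_{T_i}$, (\ref{singular}) yields $\nm{\bv_{T_1\cup T_2}}_2\leq\tau_j(\bv)/(\varepsilon\sqrt j)$. Therefore $\nm{\bv}_2\leq(1+1/\varepsilon)\tau_j(\bv)/\sqrt j$, which implies (\ref{graded}). \done

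\begin{lemma}\label{lem:gain}
Suppose $A$ has the graded spherical section property of order $k$, and put $m'=e^{-13}\min\{m,\sqrt{mkL}\}$. Let $\bv\in\Ker(A)\setminus\{\mathbf{0}\}$, $t=\nm{\bv}_2/\sqrt k$ and $|S|\leq k$. Then every $\Phi\in\mathcal{C}$ satisfies
\begin{align}
J_\Phi(\bv_{S^c})+k\,\Phi(t)\geq m'\,\bPhi(t). \label{gain}
\end{align}
Consequently, for every $k$-sparse $\bx$,
\begin{align}
J_\Phi(\bx+\bv)-J_\Phi(\bx)\geq m'\,\bPhi(t)-2k\,\Phi(t). \label{increase}
\end{align}
\end{lemma}

\noindent{\bf Proof.} Interpolate $\Phi$ linearly at the multiples of $2^{-n}$ in $[0,n]$, and continue it as a constant beyond $n$. The resulting functions increase pointwise to $\Phi$, and each is a nonnegative combination of functions $\min\{\cdot,h\}$ with $h>0$. Both sides of (\ref{gain}) are linear in $\Phi$. By monotone convergence, it is enough to treat $\Phi=\min\{\cdot,h\}$. If $h>t$, replacing $h$ by $t$ leaves $\Phi(t)$ and $\bPhi(t)$ unchanged and does not increase $J_\Phi$. So we may also assume $h\leq t$.

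Put $\lambda=1+\log(t/h)$ and $\eta=\min\{1,\lambda/L\}\geq1/L$. Since $\int_0^\infty\min\{te^{-u},h\}\,du=h\lambda$, we have $\bPhi(t)\leq h\eta$. Let $j$ be the larger of $k$ and the number of entries of $\bv$ with magnitude above $h$. Then
\begin{align*}
J_\Phi(\bv_{S^c})+k\Phi(t)\geq\sum_{i>k}\min\{v_i^*,h\}+kh=jh+\tau_j(\bv).
\end{align*}
Let $j_1=\lfloor m\eta/24\rfloor$. If $j>j_1$, then $jh>mh\eta/24\geq m'\bPhi(t)$. Otherwise $k\leq j\leq j_1\leq m/4$, and
\begin{align*}
j_1\geq\frac{m\eta}{48}\geq\frac{m}{48L},\qquad\frac{6j_1L}{m}\leq\frac\lambda4,\qquad\nm{\bv}_2=\sqrt k\,he^{\lambda-1}.
\end{align*}
Applying (\ref{graded}) at $j_1$ and using $e^{3\lambda/4}\geq\lambda$, we get
\begin{align*}
\tau_j(\bv)\geq\tau_{j_1}(\bv)\geq e^{-11}\sqrt{\frac{mk}{48L}}\;h\,e^{3\lambda/4}\geq e^{-13}\sqrt{mkL}\;\frac{h\lambda}{L}\geq m'\bPhi(t).
\end{align*}
This proves (\ref{gain}).

For (\ref{increase}), take $S=\mathrm{supp}(\bx)$. Subadditivity gives $J_\Phi(\bx+\bv)-J_\Phi(\bx)\geq J_\Phi(\bv_{S^c})-J_\Phi(\bv_S)$, and (\ref{jensen}) gives $J_\Phi(\bv_S)\leq k\Phi(t)$. \done

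\begin{theorem}\label{thm:upper}
Let $C_1=9e^{26}$. A matrix $A\in\mathbb{R}^{m\times N}$ with the graded spherical section property of order $k$ recovers $\Sigma_k(\mu)$ with the penalty $\Phi$ for all $\Phi\in\mathcal{C}$ and $\mu\geq0$ such that
\begin{align*}
m\geq C_1\,k\,M(\Phi,\mu).
\end{align*}
In particular, a standard Gaussian matrix does so for all these pairs $(\Phi,\mu)$ simultaneously, with probability at least $1-e^{-m/2}$.
\end{theorem}

\noindent{\bf Proof.} Write $M=M(\Phi,\mu)$. Since $L\geq M/2$ by (\ref{range}), we have $m'\geq e^{-13}\sqrt{C_1/2}\,kM>2kM$. Hence
\begin{align}
m'\,\bPhi(t)>2k\,\Phi(t)\quad\text{for all positive }t\geq\mu. \label{margin}
\end{align}
Let $\bx\in\Sigma_k(\mu)$ have support $S$, let $\bv\in\Ker(A)\setminus\{\mathbf{0}\}$, and put $t=\nm{\bv}_2/\sqrt k$. If $t\geq\mu$, then (\ref{increase}) and (\ref{margin}) give $J_\Phi(\bx+\bv)>J_\Phi(\bx)$.

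Suppose $t<\mu$. Applying (\ref{gain}) to the vector $(\mu/t)\bv$, and then (\ref{margin}) at $\mu$, we obtain
\begin{align*}
J_\Phi(\bv_{S^c})\geq\frac t\mu\,J_\Phi\Big(\frac\mu t\,\bv_{S^c}\Big)>kt\,\frac{\Phi(\mu)}{\mu}.
\end{align*}
For $i\in S$ we have $|x_i|\geq\mu$, so
\begin{align*}
\Phi(|x_i+v_i|)\geq\Big(1-\frac{|v_i|}{|x_i|}\Big)\Phi(|x_i|)\geq\Phi(|x_i|)-|v_i|\,\frac{\Phi(\mu)}{\mu}.
\end{align*}
Since $\nm{\bv_S}_1\leq\sqrt k\,\nm{\bv}_2=kt$, adding these inequalities again gives $J_\Phi(\bx+\bv)>J_\Phi(\bx)$. The Gaussian statement follows from Lemma \ref{lem:gauss}. \done

\subsection{Optimal Number of Measurements}
Theorems \ref{thm:lower} and \ref{thm:upper} together give the main result. We have not tried to optimize the constants.

\begin{theorem}\label{thm:main}
For all $2\leq k\leq N$, $\Phi\in\mathcal{C}$ and $\mu\geq0$,
\begin{align*}
\frac{k\,M(\Phi,\mu)}{147}\leq m^*(\Phi,\mu)\leq\big\lceil C_1\,k\,M(\Phi,\mu)\big\rceil.
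\end{align*}
\end{theorem}

If two penalties satisfy $a\Psi\leq\Phi\leq Ka\Psi$ for some $a>0$, then the ratios $\Phi/\bPhi$ and $\Psi/\overline\Psi$ differ by a factor of at most $K$. So comparable penalties need comparable numbers of measurements. The TL1 penalty $t/(t+\sigma)$ is comparable to $\min\{t,\sigma\}$ with $K=2$. The same holds for the MCP and the SCAD, with $\sigma$ the point at which they become constant. With Proposition \ref{prop:width}, this gives the first two rows of Table \ref{table:1}.

Theorem \ref{thm:main} also identifies the fixed bounded penalties that improve on the order $kL$.

\begin{corollary}
Fix a bounded $\Phi\in\mathcal{C}$ and $\mu>0$, and let $N/k\to\infty$ with $k\geq2$.
\begin{enumerate}[(a)]
\item $m^*(\Phi,\mu)=o(kL)$ if and only if $\int_0^1\Phi(t)\,dt/t=\infty$.
\item $m^*(\Phi,\mu)=O(k)$ if and only if $\Phi$ is discontinuous at zero.
\end{enumerate}
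\end{corollary}

\noindent{\bf Proof.} Since $\bPhi$ is nondecreasing, $M(\Phi,\mu)$ lies between $\Phi(\mu)/\bPhi(\mu)$ and $(\sup\Phi)/\bPhi(\mu)$. As $L\to\infty$, we have $L\bPhi(\mu)\to\int_0^\mu\Phi(t)\,dt/t$ and $\bPhi(\mu)\to\Phi(0^+)$. \done

Intermediate orders occur even for $\mu=0$. The penalty $\Phi(t)=1/\max\{2,\log(1/t)\}$ belongs to $\mathcal{C}$. At $t=e^{-a}$ with $a\geq2$, its ratio $\Phi(t)/\bPhi(t)$ equals $(L/a)/\log(1+L/a)$. This is largest at $a=2$, and the ratio does not increase for larger $t$. Hence $m^*(\Phi,0)\asymp kL/\log(1+L)$, which is the last row of Table \ref{table:1}.

\section{Choice of Parameters}
In this section, $\Phi=\Phi_{p,\sigma}$ is the GERF penalty (\ref{gerf}), and
\begin{align*}
R=\frac\mu\sigma,\qquad\kappa=pR^p,\qquad H(p,R)=\frac{\log_+\kappa}{p}+\frac{1}{(1-\kappa)_++\min\{1,\sqrt p\}}.
\end{align*}

\subsection{Shape and Scale}
\begin{lemma}\label{lem:gerf}
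For all $p,\sigma,\mu>0$, the GERF penalty satisfies the assumption of Proposition \ref{prop:width}, and $W\asymp H(p,R)$.
\end{lemma}

\noindent{\bf Proof.} A change of variables gives, for all real $u$,
\begin{align*}
\Phi(\mu e^{-u})=\mu\int_u^\infty e^{-g(s)}\,ds,\qquad g(s)=s+R^pe^{-ps}.
\end{align*}
The function $g$ is convex, and the tail integral of a log-concave function is log-concave. This proves the first claim. The same formula shows that $W=\mathbb{E}U$, where $U$ has density proportional to $e^{-g}$ on $[0,\infty)$.

The mode of $U$ is $u_0=(\log_+\kappa)/p$. With $\kappa_0=\min\{\kappa,1\}$, we have for $y\geq0$
\begin{align*}
G(y):=g(u_0+y)-g(u_0)=(1-\kappa_0)y+\frac{\kappa_0}{p}\big(py-1+e^{-py}\big).
\end{align*}
Define $y_1>0$ by $G(y_1)=1$, and put $u_1=u_0+y_1$.

We first show that $\mathbb{E}U\asymp u_1$. Relative to its maximum, the density of $U$ is at least $e^{-1}$ on $[u_0,u_1]$, and by convexity it is at most $e^{-(u-u_0)/y_1}$ for $u\geq u_1$. Thus $\mathbb{E}(U-u_1)_+\leq y_1$, and $\mathbb{E}U\leq2u_1$. For $0\leq u\leq u'\leq u_1$, the density at $u$ is at most $e$ times the density at $u'$. Thus $\mathbb{P}(U\geq u_1/2)\geq1/(1+e)$, and $\mathbb{E}U\geq u_1/8$.

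It remains to show that $y_1\asymp1/b$, where $b=1-\kappa_0+\min\{1,\sqrt p\}$. For $s\geq0$, the quantity $s-1+e^{-s}$ lies between $\min\{s,s^2\}/3$ and $\min\{s,s^2\}$. Therefore
\begin{align*}
\frac{1-\kappa_0}{b}+\frac{\kappa_0}{3}\min\Big\{\frac1b,\frac{p}{b^2}\Big\}\leq G(1/b)\leq\frac{1-\kappa_0}{b}+\min\Big\{\frac1b,\frac p{b^2}\Big\}\leq2.
\end{align*}
If $1-\kappa_0\geq b/3$, the left side is at least $1/3$. Otherwise $\min\{1,\sqrt p\}>2b/3$. Then $b<3/2$ and $\kappa_0>1/2$, and the left side is at least $2/27$. Since $G(y)/y$ is nondecreasing, it follows that $1/(2b)\leq y_1\leq27/(2b)$. \done

\begin{theorem}\label{thm:gerf}
For all $2\leq k\leq N$, $p>0$, $\sigma>0$ and $\mu\geq0$, with absolute constants,
\begin{align*}
m^*(\Phi_{p,\sigma},\mu)\asymp k+\frac{kL}{H(p,R)}.
\end{align*}
Moreover, $H(p,R)\asymp\log(e+R)$ for $p\geq1$, and $H(p,R)\leq3\log(e+R)$ for every $p>0$.
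\end{theorem}

\noindent{\bf Proof.} For $\mu>0$, combine Theorem \ref{thm:main}, Proposition \ref{prop:width} and Lemma \ref{lem:gerf}. The case $\mu=0$ follows because $M(\Phi,\mu)\to M(\Phi,0)$ and $H(p,R)\to H(p,0)$ as $\mu\to0$.

For $p\geq1$, the first term of $H$ is $(\log R+(\log p)/p)_+$ with $0\leq(\log p)/p\leq1/e$, and the second lies in $[1/2,1]$. This gives both claims about $H$. For $p<1$, the first term is at most $\log_+R$. The second is at most $2$ if $\kappa\leq1/2$ or $p\geq1/4$. In the remaining case $R^p>2$, so the second term is at most $1/p\leq(\log R)/\log2$. \done

\noindent{\bf Remark.} For $p<1$, comparing the two terms of $H$ gives the three ranges in Table \ref{table:1}. Below the window $|\kappa-1|\leq\sqrt p$, the GERF needs as many measurements as $\ell_r$-minimization with $r=1-\kappa$. So a small shape parameter does not by itself make the method behave like $\ell_1$; the relevant quantity is $p(\mu/\sigma)^p$. For every shape, recovery from $Dk$ measurements requires $e+\mu/\sigma\geq(eN/k)^{c/D}$, where $c>0$ is absolute.

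\subsection{Error for All Sparse Signals}
Without a lower bound on the nonzero entries, exact recovery fails below the $\ell_1$ threshold. One can still ask how fast the solution approaches the signal as $\sigma\to0$, which is the quantitative form of Theorem 3 in \cite{zhou}. A solution of (\ref{problem}) exists, because on the feasible part of each orthant the objective is concave and nonnegative, and so attains its minimum at a vertex. Define
\begin{align*}
\mathcal{E}(A)=\sup\big\{\nm{\hat\bx-\bx}_2:\ \bx\text{ is $k$-sparse and }\hat\bx\text{ solves (\ref{problem})}\big\}.
\end{align*}
By Theorem \ref{thm:upper} and (\ref{range}), some matrix has $\mathcal{E}(A)=0$ once $m\geq2C_1kL$. With fewer measurements we have the following result.

\begin{theorem}\label{thm:error}
For each $p>0$ there are constants $c_p,C_p>0$, which are absolute for $p\geq1$, with the following property. If $2\leq k\leq N$, $\sigma>0$ and $C_pk\leq m\leq c_pkL$, then
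\begin{align*}
\sigma\sqrt k\,e^{c_pkL/m}\leq\inf_{A\in\mathbb{R}^{m\times N}}\mathcal{E}(A)\leq\sigma\sqrt k\,e^{C_pkL/m}.
\end{align*}
A standard Gaussian matrix satisfies the upper bound with probability at least $1-e^{-m/2}$.
\end{theorem}

\noindent{\bf Proof.} Let $K=e\max\{1,\Gamma(1+1/p)\}$, which equals $e$ for $p\geq1$. We take $C_p=5e^{13}K$ and $c_p=1/(3600K)$. The penalty lies between $e^{-1}\min\{t,\sigma\}$ and $Ke^{-1}\min\{t,\sigma\}$. So Proposition \ref{prop:width}, applied to $\min\{t,\sigma\}$, gives
\begin{align}
\frac{L}{K\lambda(t)}\leq\frac{\Phi(t)}{\bPhi(t)}\leq2K\max\Big\{1,\frac{L}{\lambda(t)}\Big\},\qquad\lambda(t)=1+\log_+(t/\sigma). \label{compare}
\end{align}

For the upper bound, let $A$ have the graded spherical section property, and let $\hat\bx\neq\bx$ be a solution. Put $t=\nm{\hat\bx-\bx}_2/\sqrt k$. Since $m\leq kL$, we have $m'=e^{-13}m$, and (\ref{increase}) yields $\Phi(t)/\bPhi(t)\geq e^{-13}m/(2k)>2K$. By (\ref{compare}), $\lambda(t)\leq4e^{13}KkL/m$. Hence $t\leq\sigma e^{C_pkL/m}$, and Lemma \ref{lem:gauss} gives the probability.

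For the lower bound, let $A$ be arbitrary, and take $\bx$ and $\bz$ from Lemmas \ref{lem:decay} and \ref{lem:competitor}. Let $S=\mathrm{supp}(\bx)$, $\lambda=kL/(600Km)\geq6$ and $t=\sigma e^{\lambda-1}$. By (\ref{compare}), $\Phi(t)/\bPhi(t)\geq600m/k$. So any solution $\hat\bx$ for the signal $t\bx$ satisfies
\begin{align*}
J_\Phi(\hat\bx)\leq J_\Phi(t\bz)\leq49\,m\,\bPhi(t)<\frac{k}{12}\,\Phi(t)\leq\frac{|S|}{4}\,\Phi(t).
\end{align*}
Since $\Phi(t/2)\geq\Phi(t)/2$, at least $|S|/2\geq k/6$ indices $i\in S$ have $|\hat x_i|<t/2$. Therefore
\begin{align*}
\nm{\hat\bx-t\bx}_2\geq t\sqrt{k/24}\geq\sigma\sqrt k\,e^{\lambda-3}\geq\sigma\sqrt k\,e^{\lambda/2},
\end{align*}
and $\lambda/2\geq c_pkL/m$. \done

\subsection{Local Minimizers}
By Theorem \ref{thm:gerf}, all shapes $p\geq1$ are equivalent for global recovery. They are not equivalent for local optimality. Let $m^{\mathrm{loc}}$ be the least number of rows of a matrix for which every $\bx\in\Sigma_k(\mu)$ is a strict local minimizer of (\ref{problem}). This is essentially an $\ell_1$ null space property with the large constant $e^{R^p}$, and the lower bound below is of the same kind as \cite[Theorem 2.7]{fpru}.

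\begin{theorem}\label{thm:local}
For all $2\leq k\leq N$ and $p,\sigma,\mu>0$, with absolute constants,
\begin{align*}
m^{\mathrm{loc}}\asymp k+\frac{kL}{1+R^p}.
\end{align*}
\end{theorem}

\noindent{\bf Proof.} Put $\omega=\Phi'(\mu)=e^{-R^p}$, and recall that $\Phi'(0^+)=1$.

For the lower bound, Lemma \ref{lem:rank} gives $m\geq k$. It suffices to show that $a=kL/(48m)$ is at most $\max\{6,R^p\}$. Suppose $a\geq6$, and take $\bx$ and $\bw$ from Lemma \ref{lem:decay}. Summing (\ref{decay}) gives $\nm{\bw}_1\leq2ke^{-a}/a\leq ke^{-a}/3$. The one-sided derivative of $J_\Phi$ at $\mu\bx$ in the feasible direction $\bw-\bx$ is at most
\begin{align*}
\nm{\bw}_1-\omega\nm{\bx}_0\leq\frac k3\,(e^{-a}-\omega).
\end{align*}
It must be nonnegative, so $a\leq R^p$.

For the upper bound, the case $R^p<20$ follows from Theorem \ref{thm:main} and (\ref{range}). Let $R^p\geq20$ and $m>4k+12kL/R^p$, and let $A$ have the graded spherical section property. For $\bv\in\Ker(A)$ and $|S|\leq k$, (\ref{graded}) with $j=k$ gives
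\begin{align*}
\nm{\bv_{S^c}}_1\geq\omega'\nm{\bv_S}_1,\qquad\omega'=e^{-10-6kL/m}>\omega.
\end{align*}
Let $\bx\in\Sigma_k(\mu)$ have support $S$. Then $\Phi'(|x_i|)\leq\omega$ on $S$. As $\bv\to\mathbf{0}$ in $\Ker(A)$,
\begin{align*}
J_\Phi(\bx+\bv)-J_\Phi(\bx)\geq\nm{\bv_{S^c}}_1-\omega\nm{\bv_S}_1-o(\nm{\bv}_1)\geq\Big(\frac{\omega'-\omega}{1+\omega'}-o(1)\Big)\nm{\bv}_1.
\end{align*}
Hence $\bx$ is a strict local minimizer. \done

Thus $\mu/\sigma\geq L^{1/p}$ is enough for all admissible signals to be strict local minimizers with $O(k)$ measurements. For them to be global minimizers with $O(k)$ measurements, $\mu/\sigma$ must be a power of $N/k$.

\section{Conclusion}
In this paper, we found the optimal order of the number of measurements for uniform noiseless recovery by any separable concave penalty, for $k\geq2$. It is governed by the ratio of the penalty to its logarithmic average, and Gaussian matrices attain it. For the generalized error function, the largest possible saving over $\ell_1$-minimization is a factor of order $\min\{L,\log(e+\mu/\sigma)\}$, and every shape $p\geq1$ achieves it.

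Our bounds leave the optimal constant open, and in particular whether a designed matrix can beat a Gaussian one by a fixed factor. It would also be of interest to extend (\ref{law}) to nonseparable penalties and to penalties on the gradient of an image.

\begin{thebibliography}{99}
\bibitem{fr} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{malek} M. Malek-Mohammadi, A. Koochakzadeh, M. Babaie-Zadeh, M. Jansson and C. R. Rojas. Successive concave sparsity approximation for compressed sensing. \emph{IEEE Transactions on Signal Processing}, 64, 2016.

\bibitem{guo} W. Guo, Y. Lou, J. Qin and M. Yan. A novel regularization based on the error function for sparse recovery. arXiv:2007.02784, 2020.

\bibitem{zhou} Z. Zhou. Sparse recovery based on the generalized error function. arXiv:2105.13189, 2021.

\bibitem{cs} R. Chartrand and V. Staneva. Restricted isometry properties and nonconvex compressive sensing. \emph{Inverse Problems}, 24:035020, 2008.

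\bibitem{fpru} S. Foucart, A. Pajor, H. Rauhut and T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\leq1$. \emph{Journal of Complexity}, 26:629--640, 2010. Numbering as in arXiv:1002.0672.

\bibitem{ln} N. Linial and I. Novik. How neighborly can a centrally symmetric polytope be? \emph{Discrete and Computational Geometry}, 36:273--281, 2006.

\bibitem{dipw} K. Do Ba, P. Indyk, E. Price and D. P. Woodruff. Lower bounds for sparse recovery. In \emph{Proceedings of SODA}, 2010.

\bibitem{gn} R. Gribonval and M. Nielsen. Highly sparse representations from dictionaries are unique and independent of the sparseness measure. \emph{Applied and Computational Harmonic Analysis}, 22:335--355, 2007.

\bibitem{tw} H. Tran and C. Webster. A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations. arXiv:1710.07348, 2017.

\bibitem{cg} L. Chen and Y. Gu. The convergence guarantees of a non-convex approach for sparse recovery. \emph{IEEE Transactions on Signal Processing}, 62, 2014.

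\bibitem{muk} S. Mukhopadhyay. Sparse recovery analysis of generalized $J$-minimization with results for sparsity promoting functions with monotonic elasticity. arXiv:2010.09755, 2020.

\bibitem{wc} J. Woodworth and R. Chartrand. Compressed sensing recovery via nonconvex shrinkage penalties. arXiv:1504.02923, 2015.

\bibitem{so} A. Sakata and T. Obuchi. Perfect reconstruction of sparse signals with piecewise continuous nonconvex penalties and nonconvexity control. arXiv:1902.07436, 2019.

\bibitem{mro} K. Morita, F. Ricci-Tersenghi and M. Ohzeki. Phase transition in compressed sensing using log-sum penalty and adaptive smoothing. arXiv:2604.13511, 2026.

\bibitem{crt} E. J. Cand\`es, J. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Communications on Pure and Applied Mathematics}, 59:1207--1223, 2006.

\bibitem{fl} S. Foucart and M.-J. Lai. Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\leq1$. \emph{Applied and Computational Harmonic Analysis}, 26:395--407, 2009.
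\end{thebibliography}

\end{document}
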